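# Min-Cost Seed Selection with Fallible Seeds: A Tight log* Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Min-cost seed selection asks for the cheapest set of users whose expected influence in a social network reaches a threshold $\eta$. The known approximation ratios are logarithmic, which is optimal in the worst case. We show that this barrier rests on seeds that almost never fail. Suppose that each candidate seed, independently and with probability at least $r$, passes the message to nobody. For heterogeneous costs, we reach influence $(1-\alpha)\eta$ at $O(\log\frac1r+\log^*\frac1\alpha)$ times the optimal cost. For uniform costs, we reach $\eta$ itself with ratio $O(\log\frac1r+\log^*n)$. The network may be any directed graph. In particular, the ratio is $O(\log^*n)$ for independent cascades with bounded out-degree and edge probabilities bounded away from 1. We also prove that the iterated logarithm is necessary, and we determine the best bi-criteria ratio, up to a constant factor, as a function of both $r$ and $\alpha$.

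## I. Introduction

A viral marketing campaign pays a few users of an online social network, the seeds, and relies on them to spread a message. Kempe *et al.* [1] studied how to maximize the expected spread $f(S)$ of a seed set $S$ under a budget. An advertiser with a sales target faces the reverse question, called Min-Cost Seed Selection (MCSS): find the cheapest $S$ with $f(S)\ge\eta$.

MCSS has been treated as a case of submodular set cover and solved greedily [2]–[5]. Han *et al.* [5] achieve spread $(1-\alpha)\eta$ with ratio $O(\log\frac1\alpha)$ under **general costs (GC)**, and spread $\eta$ with ratio $O(\log\frac{n\eta}{n-\eta})$ under **uniform costs (UC)**. Since MCSS contains set cover [6], logarithmic ratios cannot be avoided in general.

The reduction from set cover, however, uses seeds that activate their followers with certainty. A real user may receive the product and tell nobody. One would like to know whether the problem stays equally hard once this can happen, even with probability 1%.

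If candidates never relayed each other's messages, the answer would be easy. A user exposed to $j$ fallible seeds would be missed with probability $r^j$, and the convexity of $r^j$ would give a constant ratio by standard rounding. In a network this argument breaks down. A candidate that fails also blocks the seeds behind it, and buying that candidate makes those seeds redundant.

We determine the price of this interaction. Our contributions are as follows.

1. Under GC, we give a polynomial-time algorithm with spread $(1-\alpha)\eta$ and ratio $O(\log\frac1r+\log^*\frac1\alpha)$. Apart from the independent failures, the contagion model may have arbitrary correlations.
2. Under UC, we meet any threshold $\eta\le n-1$ exactly, with ratio $O(\log\frac1r+\log^*n)$.
3. We prove lower bounds of $\Omega(\log^*\frac1\alpha)$ and $\Omega(\log^*n)$, already for $r=\frac12$. For fixed $r$ and $\alpha$, the best bi-criteria ratio is $\Theta\big(\log^*\frac1\alpha+\log\frac1{\max\{r,\alpha\}}\big)$.

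Sec. II defines the model. Secs. III and IV give the algorithms, and Sec. V gives the lower bounds. Sec. VI discusses related work and Sec. VII concludes. The technical lemmas are proved in the Appendix.

## II. Preliminaries

### A. Model and Problem Definition

The network is a directed graph $G=(V,E)$ with $n$ nodes. A contagion model is a distribution over *live* subgraphs of $G$ that can be sampled in polynomial time. The spread $f(S)$ is the expected number of nodes reachable from $S$ in the live graph. The triggering model has this form [1]. So does its special case, the Independent Cascade (IC) model, where each edge $(u,u')$ is live independently with probability $p(u,u')$.

Seeds are chosen from a set $W\subseteq V$ of *candidates* with costs $C(u)>0$. For any vector $z$ we write $z(A)=\sum_{u\in A}z_u$, and vectors on $W$ are extended by zero to $V$.

**Definition 1 (MCSS).** Given $\eta\le f(W)$, find a set $S_{opt}\subseteq W$ of minimum cost with $f(S_{opt})\ge\eta$.

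Every nonempty set has spread at least 1, so we assume $\eta\ge1$. Following [5], an *approximation (AP) algorithm* must achieve $f(S)\ge\eta$, and a *bi-criteria approximation (BA) algorithm* must achieve $f(S)\ge(1-\alpha)\eta$. Both are compared with $C(S_{opt})$. We write $\log^*z$ for the number of applications of $\ln$ needed to bring $z$ to at most 1.

**Definition 2 (Fallible seeds).** A model has *silence probabilities* $(r_u)_{u\in W}$ if its live graph can be generated as follows. Draw a subgraph $H$ from some distribution. Independently of $H$ and of each other, make each candidate $u$ *silent* with probability $r_u>0$. Delete the edges leaving silent nodes. The model is *$r$-fallible* if all $r_u\ge r$.

A node that is not silent is *open*. A silent node can still be activated, and it then counts towards the spread. There are two main examples.

- **The IC model.** If the edges leaving candidates have probabilities below 1, we can take $r_u=\prod_{u'}(1-p(u,u'))$. In $H$, the out-edges of $u$ are conditioned on at least one being live. If all probabilities are at most $\frac12$, then $\ln\frac1{r_u}\le2\sum_{u'}p(u,u')$.
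- **Any model with a forwarding probability.** If each activated user independently forwards the message only with probability $1-r$, the model is $r$-fallible, whatever the degrees.

We may lower $r_u$ by moving part of the silence into $H$. We therefore assume that $\lambda_u=\ln(1/r_u)$ is a positive integer, and we put $\lambda_{\max}=\max_u\lambda_u$.

### B. RR-Set Sampling

Draw a live graph and a uniformly random *root* $v$. The Reverse Reachable (RR) set $R$ consists of the nodes with a live path to $v$, including $v$. Borgs *et al.* [7] observed that
$$f(S)=n\cdot\mathbb P\{R\cap S\ne\emptyset\}.$$
For a collection $\mathcal R$ of RR-sets, let $\bar f(\mathcal R,S)$ be $n$ times the fraction of them that meet $S$. We keep each RR-set together with its live edges. Our algorithms use only such samples and the numbers $\lambda_u$, and never observe $H$.

### C. Correlation Inequalities

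**Fact 1 ([8, Theorem 3.1 and Eq. (17)], extending [9]).** Let the arcs of a finite directed graph be present independently, with arbitrary probabilities. Fix a node $s$. For a node set $I\not\ni s$, let $\varphi(I)$ be the probability that $s$ reaches no node of $I$. Then
$$\varphi(I)\varphi(I')\le\varphi(I\cup I')\varphi(I\cap I').$$

**Fact 2 (FKG inequality [10]).** If a distribution $Q$ on the subsets of a finite set satisfies $Q(I)Q(I')\le Q(I\cup I')Q(I\cap I')$, then decreasing events are positively correlated under $Q$.

## III. A Bi-Criteria Approximation Algorithm

### A. Rounding and Linear Upper Bounds

Fix $\gamma\in(0,1)$ and let
$$K=4+4\log^*(1/\gamma).$$
Given a fractional solution $x\in[0,1]^W$, put $B=\{u:x_u\ge1/K\}$. Give each $u\in W\setminus B$ the *length* $\ell_u=x_u$ and the *intensity* $y_u=32\lambda_ux_u$. All other nodes have $\ell_u=y_u=0$.

We round $x$ to a random set $Y$ that contains $B$ and contains each other node $u$ independently with probability $1-e^{-y_u}$. Thus
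$$\mathbb P\{u\in Y\}\le(K+32\lambda_u)x_u. \tag{1}$$
The set $Y$ misses a given set $R$ with probability
$$w(R)=\mathbf 1\{R\cap B=\emptyset\}\,e^{-y(R)}.$$
Hence the expected spread of $Y$ is $F(x)=n(1-\mathbb E\,w(R))$.

For a node $u$ in an RR-set $R$, let $P_u$ be the node set of a live path of minimum length from $u$ to the root, with both ends included. The *depth* of $u$ is $d(u)=\ell(P_u)-\ell_u$. Let $R^s=\{u\in R:d(u)\le\frac12\}$ be the *shallow* part of $R$. Define an affine function of $z\in\mathbb R^W$ by
$$\psi_{x,R}(z)=1-w(R)\Big[1+\sum_{u\in R^s}y_u\big(1-z(P_u)\big)-2\sum_{u\in R\cap W}\lambda_uz_u\Big]. \tag{2}$$

Its mean bounds the spread of every seed set.

**Lemma 1.** For all $x\in[0,1]^W$ and $A\subseteq W$, we have $f(A)\le n\,\mathbb E\,\psi_{x,R}(\mathbf 1_A)$.

The next lemma is the source of the iterated logarithm. It says that, on the RR-sets missed by $Y$, the deep nodes carry little more intensity than the shallow ones.

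**Lemma 2.** Let $\Sigma_s=\mathbb E[w(R)\,y(R^s)]$ and $\Sigma_d=\mathbb E[w(R)\,y(R\setminus R^s)]$. Then
$$\Sigma_d\le2\Sigma_s+2\gamma F(x)/n.$$

It follows that the rounding nearly attains the value of the upper bound at $x$.

**Lemma 3.** For all $x\in[0,1]^W$, we have $n\,\mathbb E\,\psi_{x,R}(x)\le(1+\gamma)F(x)$.

*Proof.* If $w(R)>0$, then $x$ and $\ell$ agree on $R$. In that case $x(P_u)\le\frac12+\frac1K\le\frac34$ for $u\in R^s$, and $2\sum_{u\in R\cap W}\lambda_ux_u=y(R)/16$. Therefore
$$\mathbb E\,\psi_{x,R}(x)\le\frac{F(x)}n-\frac{\Sigma_s}4+\frac{\Sigma_s+\Sigma_d}{16}.$$
Now apply Lemma 2. ∎

### B. The LSGC Algorithm

By Lemmas 1 and 3, a point $x$ either rounds well or yields an affine function that is larger at every feasible solution than at $x$. Algorithm 1 follows these functions by online gradient ascent [11]. Put $\tilde C(u)=(K+32\lambda_u)C(u)$, and for a budget $D$ let
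$$\mathcal X_D=\Big\{x\in[0,1]^W:\ \sum_u\tilde C(u)x_u\le D,\ \ x_u=0\text{ if }\tilde C(u)>D\Big\}.$$

---

**Algorithm 1: Log-Star Algorithm for General Costs (LSGC)**

**Input:** the model, $C$, $(\lambda_u)$, $\eta$, and $\alpha,\delta\in(0,1)$.

1. Set $\gamma=\alpha/8$, $\varepsilon=\alpha\eta/(8n)$, $T=\lceil64(n\lambda_{\max}/\varepsilon)^2\ln\frac2\delta\rceil$ and $\nu=1/(3\lambda_{\max}\sqrt T)$.
2. Generate a collection $\mathcal R$ of $\lceil(n+\ln\frac4\delta)/\varepsilon^2\rceil$ RR-sets.
3. For each $D\in\{2^j\tilde C(u):u\in W,\ 0\le j\le\lceil\log_2n\rceil\}$ in increasing order, set $x=0$ and repeat $T$ times:
   - $S\leftarrow\mathsf{Round}(\mathcal R,x)$. If $\bar f(\mathcal R,S)\ge(1-\frac\alpha2)\eta$, **return** $S$.
   - Generate a fresh RR-set $R$. Replace $x$ by the Euclidean projection of $x+\nu\nabla\psi_{x,R}$ onto $\mathcal X_D$.
4. **Return** $W$.

---

The function $\mathsf{Round}$ is pipage rounding [12]. It starts from the inclusion probabilities of $Y$. The mean of $\bar f(\mathcal R,Y)$ is an explicit multilinear function of these probabilities, and it is convex along any line that raises one coordinate and lowers another.

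While two coordinates are fractional, $\mathsf{Round}$ moves along the line that preserves the expected cost, to the better endpoint. It rounds the last fractional coordinate up. By (1), for $x\in\mathcal X_D$ the result satisfies
$$\bar f(\mathcal R,S)\ge\mathbb E_Y\,\bar f(\mathcal R,Y),\qquad C(S)\le2D. \tag{3}$$

**Theorem 1.** With probability at least $1-\delta$, LSGC returns a set $S$ with $f(S)\ge(1-\alpha)\eta$ and
$$C(S)\le\min_{A\subseteq W:\,f(A)\ge\eta}\ \sum_{a\in A}\big(16+16\log^*\tfrac8\alpha+128\lambda_a\big)\,C(a).$$
In an $r$-fallible model its ratio is therefore $O(\log\frac1r+\log^*\frac1\alpha)$. It uses a number of samples and arithmetic operations polynomial in $n$, $1/\alpha$, $\lambda_{\max}$ and $\log\frac1\delta$.

*Proof.* Hoeffding's inequality and a union bound show that, with probability at least $1-\delta/2$,
$$|\bar f(\mathcal R,S)-f(S)|\le\alpha\eta/8\quad\text{for all }S\subseteq W. \tag{4}$$
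Under (4), every returned set has spread at least $(1-\alpha)\eta$.

Let $A$ minimize $\tilde C(A)$ subject to $f(A)\ge\eta$. Some budget $D$ on the list lies in $[\tilde C(A),2\tilde C(A)]$, and then $\mathbf 1_A\in\mathcal X_D$. Consider all $T$ iterates $x^1,\dots,x^T$ for this budget, ignoring early termination. Let $\psi_i$ be the function used at step $i$, and let $X_i=\psi_i(\mathbf 1_A)-\psi_i(x^i)$.

Since $y(R)e^{-y(R)}\le1$, every coordinate of $\nabla\psi_i$ lies in $[0,3\lambda_{\max}]$. Projection does not increase the distance to $\mathbf 1_A$, so
$$\|x^{i+1}-\mathbf 1_A\|^2\le\|x^i-\mathbf 1_A\|^2-2\nu X_i+9\nu^2n\lambda_{\max}^2.$$
Summing gives $\sum_iX_i\le3n\lambda_{\max}\sqrt T$. Also $|X_i|\le3n\lambda_{\max}$. By Azuma's inequality, with probability at least $1-\delta/2$,
$$\frac1T\sum_i\mathbb E[X_i\mid x^i]\le\frac{3n\lambda_{\max}}{\sqrt T}\Big(1+\sqrt{2\ln\tfrac2\delta}\Big)\le\varepsilon.$$

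Lemmas 1 and 3 give $n\,\mathbb E[X_i\mid x^i]\ge\eta-(1+\gamma)F(x^i)$. Hence some iterate has $F(x^i)\ge(1-\frac\alpha4)\eta$. By (3) and (4), its rounding passes the test. The algorithm thus stops at a budget of at most $D$, and $C(S)\le2D\le4\tilde C(A)$.

The running time is polynomial because $\varepsilon\ge\alpha/(8n)$. ∎

The bound involves $\lambda_a$ only for the members of $A$. Very reliable candidates therefore affect the ratio only if good solutions need them.

### C. Theoretical Comparison for the BA Algorithms

The BA algorithms of Goyal *et al.* [2] and Han *et al.* [5] have ratio $O(\log\frac1\alpha)$. The greedy rule behind them loses this factor even in a $\frac12$-fallible model.

To see this, take a candidate $b$ of cost 1 with many non-candidate followers. Add many candidates of cost $\frac14$, each with a single edge to $b$. All edges have probability 1, each candidate is silent with probability $\frac12$, and $\eta=f(\{b\})$. A cheap candidate always has at least half the marginal gain of $b$, so greedy never buys $b$. With enough followers, it buys at least $\log_2\frac1\alpha-1$ cheap candidates. Theorem 1 thus cannot be obtained by a better analysis of greedy.

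## IV. An Approximation Algorithm for Uniform Costs

### A. The LSUC Algorithm

Let $W=V$ and $\eta\le n-1$. The algorithm LSUC runs LSGC with $\alpha=1/(2n^2)$ to obtain a set $S'$. It then adds the node $u$ that maximizes $\bar f(\mathcal R,S'\cup\{u\})$.

**Theorem 2.** In an $r$-fallible model with unit costs, LSUC runs in polynomial time. With probability at least $1-\delta$, it returns a set $S$ with $f(S)\ge\eta$ and
$$|S|=O\big(\log\tfrac1r+\log^*n\big)\cdot|S_{opt}|.$$

*Proof.* The size and time bounds follow from Theorem 1, which also gives $f(S')\ge\eta-\frac1{2n}$. Suppose that $f(S')<\eta$. Since $f$ is submodular and $f(V)=n$, some node has marginal gain at least $(n-f(S'))/n\ge1/n$. By (4), the chosen node is within $\frac1{8n}$ of the best. Hence $f(S)\ge\eta$. ∎

Under GC, the same proof gives $f(S)\ge\eta$ at the cost stated in Theorem 1 plus the cost of one node.

### B. Theoretical Comparison for the AP Algorithms

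Zhang *et al.* [3] and Han *et al.* [5] obtain ratio $O(\log\frac{n\eta}{n-\eta})$. Kuhnle *et al.* [4] obtain roughly $1/r^*+\log(\eta/|S_{opt}|)$, where $r^*$ is the least probability that a node stays inactive when all its neighbors are active. Their parameter describes failures of receivers, and their bound keeps its logarithmic term for every value of $r^*$.

Our parameter describes failures of senders. For IC with out-degree at most $\Delta$ and probabilities at most $p<1$, Theorem 2 gives ratio $O(\Delta\log\frac1{1-p}+\log^*n)$. This holds however far the cascades travel.

## V. Lower Bounds

All instances in this section have unit costs and $W=V$, and use IC with a forwarding probability. They can be turned into plain IC instances by splitting each node into a candidate and a non-candidate, joined by an edge with the forwarding probability. This multiplies $f$ by a constant. For randomized algorithms, the complexity assumptions should be replaced by their randomized versions.

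### A. The Iterated Logarithm Is Necessary

We use a weakened form of the hardness of hypergraph cover due to Dinur *et al.* [14], with the size bounds recorded by Chuzhoy *et al.* [13].

**Fact 3 ([13], [14]).** There is a constant $c_0$ with the following property. Let $k\ge4$ and $\kappa=2^{2^{k^{c_0}}}$. From a SAT formula $\phi$ one can construct, in time $\kappa|\phi|^{k^{c_0}}$, a $k$-uniform hypergraph with $h$ vertices and at most $\kappa h$ hyperedges, such that:

- if $\phi$ is satisfiable, some set of at most $3h/k$ vertices meets every hyperedge;
- otherwise, every set of at least $h/4$ vertices contains a hyperedge.

Delete the hyperedges that contain a vertex of degree above $8k\kappa$. There are at most $h/8$ such vertices. If $\phi$ is unsatisfiable, repeatedly extracting disjoint hyperedges shows that
$$\text{every set of at least }h/2\text{ vertices contains at least }h/(8k)\text{ remaining hyperedges.} \tag{5}$$

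A single fallible seed cannot represent a vertex reliably, so we represent it by a large group. We must then ensure that buying half of a group is of little use. We do this by placing groups in series, so that each group amplifies exponentially the shortfall of the previous ones.

**Groups and gadgets.** A *group* is a pair consisting of a vertex and a *layer* in $\{1,\dots,2k\}$. A *gadget* is a set of $k$ groups with distinct layers whose vertices form a hyperedge. There are at most $\kappa'h$ gadgets, where $\kappa'=\kappa(2k)^k$.

A group $g'$ *feeds* $g$, written $g'\prec g$, if the two share a gadget and $g'$ has the lower layer. Each group has at most $\Delta=16k^3\kappa$ feeders.

**Parameters.** Let $M=2\ln(112k\kappa')$. For groups $g$ and gadgets $e$, define
$$b_g=\exp\Big(2\sum_{g'\prec g}b_{g'}\Big),\qquad b_e=\exp\Big(M\sum_{g\in e}b_g\Big).$$
Let $\bar b$ be an integer, depending only on $k$, that is at least every $b_e$ and every $10k\Delta Mb_g$. As there are $2k$ layers, we can take $\log^*\bar b=O(k)$. Put
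$$t=\lceil3\log_2\bar b\rceil,\qquad N=\bar b^{\,2k+6},\qquad L=4kN2^{tk}.$$

**The network.** Each group has $N$ *members* and $t$ *masks*. Each gadget $e$ has $\lceil Lb_e\rceil$ *targets*. Every node is silent with probability $\frac12$. The edges are as follows.

- If $g'\prec g$, each member of $g'$ points to each member of $g$ with probability $1-\exp(-4b_{g'}/N)$.
- If $g\in e$, each member of $g$ points to each target of $e$ with probability $1-\exp(-2Mb_g/N)$.
- Each mask of $g$ points with probability 1 to all members of $g$ and to all targets of gadgets containing $g$.

**Lemma 4.** Let $S$ contain all masks. Let $g_1,\dots,g_k$ be the groups of a gadget $e$ in increasing layer order, and let $\sigma_j$ be the fraction of the members of $g_j$ that lie in $S$. Define $\zeta_0=0$ and
$$\zeta_j=\zeta_{j-1}+(1-\sigma_j)\exp(2\zeta_{j-1}).$$
Then an unseeded target of $e$ stays inactive with probability $2^{-tk}\pi_e/b_e$, where $|\pi_e-\exp(M\zeta_k)|\le1$.

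**Theorem 3.** There is a constant $c>0$ such that the following hold for $\frac12$-fallible instances.

(a) For every sufficiently small fixed $\alpha$, achieving the bi-criteria ratio $c\log^*\frac1\alpha$ is NP-hard.

(b) No polynomial-time AP algorithm has ratio $c\log^*n$, even for $\eta\le n-1$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$.

*Proof.* Let $\tau_0=0$ and $\tau_j=\tau_{j-1}+\exp(2\tau_{j-1})$. Put
$$\Pi=L2^{-tk}\exp(M\tau_{k-1})\ge4kN,\qquad\eta=n-5\kappa'h\Pi.$$
There are at most $4khN\le h\Pi$ members and masks, and $n\le3\kappa'hL\bar b$.

*Suppose $\phi$ is satisfiable.* Seed all masks, and all members of the groups of the vertices in the cover. This takes at most $2kht+6hN\le7hN$ seeds. Every gadget has some $\sigma_j=1$, so $\zeta_k\le\tau_{k-1}$. By Lemma 4, each gadget has at most $4\Pi$ inactive targets in expectation. Hence $f(S)\ge n-4\kappa'h\Pi-h\Pi\ge\eta$.

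*Suppose $\phi$ is unsatisfiable,* and let $|S|\le khN/4$. Adding all masks to $S$ can only increase the spread. Call a group *light* if at most half of its members are seeded. At most $kh/2$ groups are not light, so at least $h/2$ vertices have at least $k$ light groups each.

By (5), these vertices contain at least $h/(8k)$ hyperedges. Choosing distinct layers greedily turns each of them into a gadget of light groups. In such a gadget $\zeta_1\ge\frac12$. Moreover, $\zeta_j\ge\tau_{j-1}+\frac12$ implies
$$\zeta_{j+1}\ge\tau_{j-1}+\tfrac12+\tfrac12\exp(2\tau_{j-1}+1)\ge\tau_j+\tfrac12.$$
Thus $\pi_e\ge\frac12\exp(M\tau_{k-1}+M/2)$. At most $h\Pi$ targets are seeded, so
$$n-f(S)\ge\frac h{8k}\cdot\frac{\exp(M/2)}2\,\Pi-h\Pi\ge6\kappa'h\Pi.$$
This gives $f(S)\le\eta-\kappa'h\Pi<(1-\alpha_k)\eta$, where $\alpha_k=2^{-tk}/(4\bar b)$. It also shows that $\eta\ge1$ in this case, so a formula that yields $\eta<1$ can be accepted at once.

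The two cases differ by a factor of $k/28$ in the number of seeds. Both leave enough slack to round $\eta$ and the edge probabilities to $O(\log n)$ bits. Since $\log^*(1/\alpha_k)=O(k)$, part (a) follows by taking the largest $k$ with $\alpha_k\ge\alpha$.

For (b), take $k$ to be a small constant multiple of $\log^*|\phi|$, so that all parameters depending only on $k$ are at most $|\phi|$. The reduction then takes time $|\phi|^{O(\log\log|\phi|)}$, and $k=\Omega(\log^*n)$. ∎

### B. The Dependence on the Silence Probability

**Fact 4 ([15]).** Set cover with sets of size at most a constant $s$ is NP-hard to approximate within $\ln s-O(\ln\ln s)$.

**Theorem 4.** Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For all fixed $r\in(0,\frac12]$ and all sufficiently small fixed $\alpha$, the best ratio of a polynomial-time BA algorithm on $r$-fallible instances is
$$\Theta\Big(\log^*\frac1\alpha+\log\frac1{\max\{r,\alpha\}}\Big),$$
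with absolute implied constants.

*Proof.* For the upper bound, use Theorem 1 if $r\ge\alpha$, and the greedy algorithm on RR-sets [5] otherwise. Theorem 3 gives the first term of the lower bound.

For the second term, let $s=\lfloor1/(r+\alpha)\rfloor$, which we may assume is large. Take a set cover instance with $m$ sets of size at most $s$, with $m'$ elements, and with optimum $o\ge m'/s$. Create one node per set and $2m$ copies of each element. Join each set to the copies of its elements with probability 1, and make every node silent with probability $r$. Let $\eta=2mm'(1-r)$, so that every cover is feasible.

Conversely, let $f(S)\ge(1-\alpha)\eta\ge2mm'(1-1/s)$. We may assume $|S|\le m$, since otherwise all the sets form a smaller cover. Set nodes and seeded copies contribute at most $2m$ to the spread. Hence the sets in $S$ miss at most $m'/s+1\le2o$ elements, and we obtain a cover of size at most $|S|+2o$. Fact 4 completes the proof. ∎

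## VI. Related Work

The MCSS algorithms of [2]–[5] descend from Wolsey's greedy algorithm [16], and we compared them with ours in Secs. III-C and IV-B. Recent work on influence maximization has reached nearly linear running time [17], [18], with the same guarantee as greedy.

Coverage by unreliable sets, without relaying, is a case of the concave coverage problems of Barman *et al.* [19]. The best-known problem with a $\log^*n$ threshold is asymmetric $k$-center [20], [13]. Our reduction starts from the same hypergraph problem as [13]. Copying vertices across layers is a device also used by Daboul *et al.* [21].

Generating a valid inequality whenever rounding fails is the round-or-cut method of Carr *et al.* [22]. Averaging over the cuts defined by fractional lengths comes from region growing [23]. To our knowledge, the inequality of Lemma 1 and the entropy recursion behind Lemma 2 are new.

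## VII. Conclusion

When every candidate can fail with constant probability, the approximability of MCSS drops from logarithmic to iterated-logarithmic, and no further. Two questions remain. Our algorithms are polynomial but much slower than greedy, and it would be useful to reach the same ratio in nearly linear time. Also, our hard instances have nodes of very large degree, so a constant ratio remains possible for plain IC on bounded-degree graphs.

## Appendix

The *state* of a node is whether it is open or silent. We put $q_u=1-r_u$ for candidates and $q_u=1$ otherwise. Since $\lambda_u\ge1$, we have $q_u>\frac12$.

### Proof of Lemma 1

Condition on $H$ and on the root $v$. It suffices to show that
$$\mathbb P\{R\cap A=\emptyset\}\ge\mathbb E\Big[w(R)\Big(1+\sum_{u\in R^s}y_u(1-|A\cap P_u|)-2\lambda(A\cap R)\Big)\Big]. \tag{6}$$
If $v\in A$, then every $P_u$ meets $A$ and $\lambda(A\cap R)\ge1$, so the right side is at most 0. Assume therefore that $v\notin A$.

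*Step 1: explore up to $A$.* Search backwards from $v$ without entering $A$. This finds the set $R_0$ of nodes that have a live path to $v$ avoiding $A$. It reveals only the states of nodes outside $A$ with an $H$-edge into $R_0$. Condition on this search as well. The unrevealed states remain independent.

Let $\Gamma$ be the set of nodes of $A$ with an $H$-edge into $R_0$, and let $J$ be its random subset of open nodes. Then $J\subseteq A\cap R$, and $R\cap A=\emptyset$ exactly when $J=\emptyset$. Also $1-|A\cap P_u|\le\mathbf 1\{u\in R_0\}$.

If $R_0$ meets $B$, then $w(R)=0$ and there is nothing to prove. Otherwise, (6) follows from
$$\mathbb P\{J=\emptyset\}\ge e^{-y(R_0)}\,\mathbb E\big[w(R\setminus R_0)\,\big(1+y(R_0)-2\lambda(J)\big)\big]. \tag{7}$$

*Step 2: positive correlation.* For $I\subseteq\Gamma$, let $\varphi(I)=\mathbb E[w(R\setminus R_0)\mid J=I]$. Let $U$ be the set of unrevealed nodes outside $\Gamma\cup R_0$. A live path can enter $R_0$ only from $J$. Hence $R\setminus R_0$ consists of $J$ and the nodes of $U$ that reach $J$ by a live path through $U$.

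Build an auxiliary graph with independent arcs as follows.

- Split each $u\in U$ into an arc $u^-\to u^+$, present with probability $q_u$. For $a\in\Gamma$, create only $a^-$.
- For each $H$-edge from $u\in U$ to $u'\in U\cup\Gamma$, add an arc $u^+\to(u')^-$ that is always present.
- Add a source $s$, with an arc to each $u^-$ present with probability $\mathbb P\{u\in Y\}$.

Then $\varphi(I)$ is the probability that $s$ reaches no $a^-$ with $a\in I$. So $\varphi$ is decreasing, $\varphi(\emptyset)=1$, and Fact 1 applies.

Let $Z=\mathbb E\,\varphi(J)>0$ and $Q(I)=\mathbb P\{J=I\}\varphi(I)/Z$. Since $J$ has a product distribution, $Q$ satisfies the hypothesis of Fact 2. With $\theta_a=Q\{a\in J\}$, we get
$$Q(\emptyset)\ge\prod_{a\in\Gamma}(1-\theta_a).$$

*Step 3: use fallibility.* As $\varphi$ is decreasing, $\theta_a\le q_a$. Convexity of $-\ln(1-\theta)$ on $[0,q_a]$ gives
$$-\ln(1-\theta_a)\le\lambda_a\theta_a/q_a\le2\lambda_a\theta_a.$$
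Using $e^z\ge1+z$, we conclude that
$$\mathbb P\{J=\emptyset\}=Z\,Q(\emptyset)\ge Ze^{-2\mathbb E_Q\lambda(J)}\ge Ze^{-y(R_0)}\big(1+y(R_0)-2\mathbb E_Q\lambda(J)\big).$$
This is (7). ∎

### Proof of Lemma 2

Put $\beta=F(x)/n=1-\mathbb E\,w(R)$. If $\beta=0$, then $y(R)=0$ almost surely and the claim is trivial. Assume $\beta>0$.

*Step 1: explore in order of depth.* Fix $H$ and a root $v\notin B$. Roots in $B$ have $w(R)=0$ and contribute nothing below.

Generate $R$ by Dijkstra's algorithm. Initially only $v$ is accepted, with $d(v)=0$. Each accepted node $u'$ offers the label $d(u')+\ell_{u'}$ to its in-neighbors in $H$. Repeatedly *inspect* the uninspected node $u\ne v$ with the smallest offered label, breaking ties by a fixed order. Call this label $d(u)$, reveal the state of $u$, and accept $u$ if it is open. Labels are inspected in nondecreasing order. The accepted nodes form $R$, and their labels are their depths.

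Let $Q$ be the law of the states reweighted in proportion to $w(R)$. For an inspected node $u$, let $\theta_u$ be the $Q$-probability that $u$ is open, given the history before its inspection. Define
$$c_u=\mathrm{KL}(\theta_u\|q_u)+\theta_uy_u\ge0,$$
where $\mathrm{KL}$ is the relative entropy between Bernoulli distributions.

For a history $\omega$ with accepted set $R_\omega$, let $Z(\omega)=\mathbb E[w(R\setminus R_\omega)\mid\omega]$. We claim that, if $\omega$ has positive $Q$-probability,
$$-\ln Z(\omega)=\mathbb E_Q\Big[\sum_{u\text{ inspected after }\omega}c_u\ \Big|\ \omega\Big]. \tag{8}$$
Both sides vanish if the search has ended. Otherwise, let $u$ be the next node, and let $\omega_1$ and $\omega_0$ be the extensions in which it is open and silent. Then
$$\theta_u=q_u\,w(\{u\})\frac{Z(\omega_1)}{Z(\omega)},\qquad1-\theta_u=(1-q_u)\frac{Z(\omega_0)}{Z(\omega)}.$$
Hence $c_u=\theta_u\ln Z(\omega_1)+(1-\theta_u)\ln Z(\omega_0)-\ln Z(\omega)$, where terms with coefficient zero are omitted. Backward induction proves (8).

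Now average over $H$ and $v$ as well, and define for real $\rho$
$$\Phi(\rho)=\mathbb E\Big[w(R)\sum_{u\text{ inspected},\ d(u)>\rho}c_u\Big].$$
This function is nonincreasing, and
$$\Sigma_d\le\Phi(\tfrac12),\qquad\Phi(\rho)\le\beta\ \text{ for all }\rho. \tag{9}$$
The first inequality holds because $c_u\ge\theta_uy_u$ and $d(u)$ is known before $u$ is inspected. For the second, let $Z_0$ be the value of $Z$ at the empty history. By (8), a pair $(H,v)$ contributes at most
$$e^{-y_v}Z_0\ln(1/Z_0)\le e^{-y_v}(1-Z_0)\le1-\mathbb E[w(R)\mid H,v].$$

*Step 2: a recursion across cuts.* Let $\Gamma_\rho$ be the set of inspected nodes $u$ with $d(u)\le\rho<d(u)+\ell_u$. These nodes have positive length, so they lie in $W\setminus B$. Let $J_\rho$ be the set of open nodes in $\Gamma_\rho$, and put $m(\rho)=\mathbb E[w(R)\lambda(J_\rho)]$. We claim that, for all $\rho\ge1/K$ and $s\ge0$,
$$\Phi(\rho)\le(s+4)\,m(\rho)+e^{-s}\,\Phi(\rho-1/K). \tag{10}$$

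Fix $H$ and $v$ again. Nodes of $\Gamma_\rho$ offer only labels above $\rho$. We can therefore run the search through all labels up to $\rho$ without revealing their states. Let $\mathcal G$ be the information so obtained. It determines $\Gamma_\rho$ and the order of these inspections, and it leaves all other states independent under $\mathbb P$.

The pair $(\mathcal G,J_\rho)$ is the full history through label $\rho$. Write $Z(J_\rho)$ for its value of $Z$. If $J_\rho=\emptyset$, the search has ended, because all offered labels are at most $\rho$. This includes the root's offer $\ell_v<1/K$. Thus $Z(\emptyset)=1$, and for $I\subseteq\Gamma_\rho$,
$$Q\{J_\rho=I\mid\mathcal G\}\le\frac{Q\{J_\rho=I\mid\mathcal G\}}{Q\{J_\rho=\emptyset\mid\mathcal G\}}=Z(I)\prod_{u\in I}\frac{q_ue^{-y_u}}{r_u}\le Z(I)\,e^{\lambda(I)}.$$
Taking logarithms and expectations gives
$$\mathbb E_Q[-\ln Z(J_\rho)]\le\mathbb E_Q\,\lambda(J_\rho)+\mathrm{Ent}_Q(J_\rho\mid\mathcal G), \tag{11}$$
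where $\mathrm{Ent}$ denotes Shannon entropy in nats.

Given $\mathcal G$, each $\theta_u$ with $u\in\Gamma_\rho$ is a function of the states of the earlier nodes of $\Gamma_\rho$. On histories of $Q$-probability zero we define it arbitrarily. So
$$I\mapsto\prod_{u\in I}\theta_u\prod_{u\in\Gamma_\rho\setminus I}(1-\theta_u)$$
is a probability distribution on subsets of $\Gamma_\rho$. Entropy is at most the cross-entropy with this distribution. Membership of $u$ in $\Gamma_\rho$ is known before its state is revealed, so averaging each term of the cross-entropy over that state gives
$$\mathrm{Ent}_Q(J_\rho\mid\mathcal G)\le\mathbb E_Q\sum_{u\in\Gamma_\rho}\Big(\theta_u\ln\frac1{\theta_u}+(1-\theta_u)\ln\frac1{1-\theta_u}\Big)\le\mathbb E_Q\sum_{u\in\Gamma_\rho}\theta_u\ln\frac e{\theta_u}. \tag{12}$$

Each term satisfies
$$\theta_u\ln(e/\theta_u)\le(s+3)\theta_u+e^{-s}c_u. \tag{13}$$
For $\theta_u\ge\frac14$, this holds because $\ln(4e)<3$. For $\theta_u<\frac14$, Pinsker's inequality gives $c_u\ge2(q_u-\theta_u)^2\ge\frac18$. In that case apply $\theta\ln(e/\theta)\le\theta\ln(1/\xi)+\xi$, valid for all $\xi>0$, with $\xi=e^{-s}/8$.

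Finally, $\mathbb E_Q\sum_{u\in\Gamma_\rho}\theta_u=\mathbb E_Q|J_\rho|\le\mathbb E_Q\lambda(J_\rho)$, and every $u\in\Gamma_\rho$ has $d(u)>\rho-1/K$. Combine (8) with (11)–(13), multiply by $\mathbb E[w(R)\mid H,v]$, and average over $H$ and $v$. This proves (10).

*Step 3: iterate.* A node $u\in R$ belongs to $J_\rho$ for a set of values $\rho$ of measure at most $\ell_u$. Only shallow nodes do so for $\rho\le\frac12$. Hence
$$\int_0^{1/2}m(\rho)\,d\rho\le\Sigma_s/32.$$
Let $\mu=\max\{\Sigma_s,\gamma\beta\}/8$, and call $\rho\in[0,\frac12]$ *good* if $m(\rho)\le\mu$. The good points have measure at least $\frac14$. By averaging over its offset, some arithmetic progression of step $1/K$ contains at least $K/4$ good points. Dropping the first leaves good points $1/K\le\rho_1<\dots<\rho_{j^*}$ with gaps at least $1/K$, where $j^*=\log^*(1/\gamma)$.

Put $a_j=\Phi(\rho_j)/(9\mu)$ and $a_0=\beta/(9\mu)\le1/\gamma$. Monotonicity and (9) give $\Phi(\rho_j-1/K)\le9\mu a_{j-1}$. Apply (10) with $s=\ln(9\bar a)$, where $\bar a=\max\{1,a_{j-1}\}$:
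$$a_j\le\frac{5+\ln9+\ln\bar a}9\le\max\{1,\ln\bar a\}.$$
After $j^*$ steps we have $a_{j^*}\le1$. By (9),
$$\Sigma_d\le\Phi(\rho_{j^*})\le9\mu\le2\Sigma_s+2\gamma\beta.\qquad∎$$

### Proof of Lemma 4

Call a group *exposed* if all its masks are silent. Groups are exposed independently, each with probability $2^{-t}$. A target of $e$ is active unless all $k$ groups of $e$ are exposed. Condition on this event, which has probability $2^{-tk}$.

Condition also on no feeder of $g_1,\dots,g_k$ outside $e$ being exposed. This second conditioning changes any probability by at most $k\Delta2^{-t}\le\bar b^{-2}$. All members of those outside feeders are now active.

Let $X_g$ be the fraction of the members of $g$ that are active and open. For an outside feeder, $X_g$ is an average of $N$ independent indicators with mean $\frac12$. Given the lower layers, $X_{g_j}$ is an average of $N$ independent indicators, and its mean is
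$$\frac12\Big(1-(1-\sigma_j)\exp\Big(-4\sum_{g\prec g_j}b_gX_g\Big)\Big). \tag{14}$$
In both cases, the expected absolute deviation from the mean is at most $N^{-1/2}$.

Define ideal values $X_g^*\ge0$ by replacing each variable with its mean, in layer order. For outside feeders, $X_g^*=\frac12$. Induction on $j$, using the definition of $b_{g_j}$, gives
$$X^*_{g_j}=\frac12\Big(1-\frac{(1-\sigma_j)\exp(2\zeta_{j-1})}{b_{g_j}}\Big)=\frac12\Big(1-\frac{\zeta_j-\zeta_{j-1}}{b_{g_j}}\Big).$$
The expression (14) is $2b_g$-Lipschitz in each of its at most $\Delta$ nonnegative arguments $X_g$. A second induction therefore gives $\mathbb E|X_{g_j}-X^*_{g_j}|\le\bar b^{\,j}N^{-1/2}$.

Given these fractions, an unseeded target stays inactive with probability $\exp(-2M\sum_jb_{g_j}X_{g_j})$. At the ideal values this equals $\exp(M\zeta_k)/b_e$. Its expectation differs from that number by at most $\bar b^{\,k+1}N^{-1/2}=\bar b^{-2}$. The total error is thus at most $2\bar b^{-2}\le1/b_e$, as required. ∎
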